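# Endogenous arbitrage, the triangle inequality, and equilibria of a multi-leader-follower Cournot game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Fukushima formulated a Cournot game in which every firm anticipates an arbitrager who pays for transport. Each firm then solves a nonconvex program with complementarity constraints, and we show that even one best response is NP-hard to compute. We prove that an exact equilibrium in pure strategies nevertheless exists on every network, provided that the firms can ship on the same terms as the arbitrager, costs are convex, revenue is concave in price, and prices have caps that leave no gain from arbitrage, such as a uniform cap. Among fixed positive point-to-point tariffs, those that guarantee existence for all such markets are exactly those that satisfy the triangle inequality. With affine demand and linear costs, computing an exact equilibrium is PPAD-complete, even if only one firm owns more than one plant. In the uncapped affine model with single-plant firms, one convex quadratic program gives an equilibrium whenever its solution has nonnegative consumption.

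**Keywords:** Leader-follower games, endogenous arbitrage, Cournot competition, equilibrium program with equilibrium constraints, generalized Nash equilibrium, PPAD

## 1 Introduction

A Cournot oligopoly with concave demand and convex costs has an equilibrium in pure strategies [23]. On a network of separate markets with affine demand, convex programming finds it [1]. Both arguments break down once the firms foresee that traders will move goods from cheap markets to dear ones. Hobbs [9] introduced such traders into complementarity models of electric power. Metzler, Hobbs and Pang [17] showed that when the arbitrager's optimality conditions are linear equations, prices and outputs are the same whether or not the firms anticipate it.

When transport is costly, those equations become complementarity conditions. Pang and Fukushima [20, Section 5.2] formulated the resulting model and identified it as a major challenge. They saw two obstacles to multi-leader-follower games of this kind: an equilibrium may not exist, and it may be impractical to compute. They therefore proposed convex "remedial" games as substitutes.

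Existence theorems for multi-leader-follower games have mostly relied on convexity of the leaders' reduced problems [4, 12, 22] or on a potential function [15]. General numerical methods seek stationary points or solve penalized approximations [11, 16]. Pure equilibria can disappear when Cournot firms anticipate transmission limits [2]. Hobbs and Pang [10] treated price caps and joint constraints in games where each firm's problem remains convex. To the best of our knowledge, neither existence nor complexity has been settled for the arbitrage game of [20].

This paper addresses both questions for firms that take shipping charges as given, with charges never below cost. The main result, Theorem 6, gives a pure equilibrium in which every firm is globally optimal and all firms anticipate the same response. It requires equal access to transport, convex costs, revenue concave in price, and price caps that leave no gain from arbitrage. The network is arbitrary and may have losses and congestion charges. The firms' problems stay nonconvex under these hypotheses (Proposition 3). Theorem 9 shows that equal access is the exact requirement on a positive point-to-point tariff: every violation of the triangle inequality destroys equilibrium for some affine duopoly.

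The model in [20] has affine demand and no cap. Corollary 7 gives existence for it under the triangle inequality and either of two conditions on the demand intercepts, one of which holds for the data in [20]. Example 10 shows that some such condition is needed.

Theorem 12 shows that computing an exact equilibrium of the capped affine game is PPAD-complete. Earlier hardness results concern leaders with separate followers [3], general remedial games given by circuits [13], or network Cournot games with nonlinear polynomial demand [8]. Here demand is affine, costs are linear, and the hard instances remain hard without the cap. If the firms did not anticipate the arbitrager, those uncapped instances would reduce to convex quadratic programs. Theorem 11 shows that for single-plant firms this quadratic program still yields an equilibrium, as long as consumption is nonnegative.

Two ingredients are borrowed. The idea that a seller can preempt resale or storage is familiar from the theory of monopoly [5, 25]. The use of player-dependent multipliers to select a generalized Nash equilibrium appears in [18]. Our contribution to the existence proof is a rule for sharing the multipliers under which they certify optimality in each firm's nonconvex problem.

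## 2 The arbitrage model as a multi-leader-follower game

Let $(\mathcal N,\mathcal E)$ be a finite directed graph without loops. A unit sent along the arc $\ell=(i,j)$ delivers $\theta_\ell\in(0,1]$ units at $j$. Column $\ell$ of the matrix $A$ has $-1$ in row $i$, $\theta_\ell$ in row $j$, and zeros elsewhere. The arc has capacity $T_\ell\in(0,\infty]$ and unit cost $e_\ell\ge0$, and the system operator charges $w_\ell\ge e_\ell$ per unit. The prices that leave no gain from arbitrage form the polyhedron
$$\Pi(w)\equiv\{p: A^Tp\le w\}.$$
It is closed under the componentwise maximum $\vee$ and minimum $\wedge$.

We repeatedly use the following cut inequality. If $v\ge0$ vanishes on all arcs that enter $J\subseteq\mathcal N$ from outside, then
$$\sum_{j\in J}(Av)_j\le-\sum_{\ell\text{ leaves }J}v_\ell. \tag{1}$$

Market $j$ has a demand function $D_j$ and a price cap $q_j$. Each of finitely many firms $f$ chooses a *plan* consisting of production $g^f\in G_f$ and shipments $s^f\ge0$, with sales
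$$x^f\equiv g^f+As^f\ge0.$$
The plan costs $c_f(g^f)+w^Ts^f$. We make three assumptions.

**Cost assumption.** The set $G_f\subset\Re_+^{\mathcal N}$ is nonempty, compact and convex, and $0\le g'\le g\in G_f$ implies $g'\in G_f$. The function $c_f$ is convex, nondecreasing and continuously differentiable.

**Demand assumption.** Each $D_j$ is continuously differentiable and strictly decreasing, $D_j(t)\to\infty$ as $t\to-\infty$, and $tD_j(t)$ is concave on $[0,q_j]$.

**Cap assumption.** For all $j$, $0<q_j<\infty$ and $D_j(q_j)\ge0$. Moreover, $q\in\Pi(e)$.

Revenue is concave in price whenever demand is concave and decreasing. A uniform cap always belongs to $\Pi(e)$.

A *response* to total sales $X=\sum_fx^f$ consists of prices $p$, arbitrage flows $a$ and unmet demand $u$ such that
$$X+Aa+u=D(p),\qquad 0\le a\perp w-A^Tp\ge0,\qquad 0\le u\perp q-p\ge0. \tag{2}$$
The prices $p(X)$ are unique by Lemma 1 below. An *L/F (leader-follower) Nash equilibrium* consists of charges $w\ge e$, plans and a response with two properties:

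1. Given $w$ and the rivals' plans, each firm's plan globally maximizes $p(X)^Tx^f-c_f(g^f)-w^Ts^f$.
2. The total flow $y=a+\sum_fs^f$ satisfies $y\le T$, and $w_\ell=e_\ell$ whenever $y_\ell<T_\ell$.

In the *affine game*, $\theta_\ell=1$ and $T_\ell=\infty$ for all arcs, so that $w=e$. Demand is $D_j(t)=\beta_j(P_j-t)$ with $\beta_j,P_j>0$. Each $G_f$ is a box of plant capacities and each $c_f$ is linear. We write $B\equiv\sum_j\beta_j$. We also consider the *uncapped* affine game, in which $q_j=\infty$ and $u=0$.

In the *point-to-point game*, every ordered pair of distinct nodes is a lossless arc of infinite capacity, and $w_{ii}=0$. A firm must send each unit directly from its plant to the node of sale. The arbitrager can still chain trades. If
$$w_{hj}\le w_{hi}+w_{ij}\qquad\forall\,h,i,j, \tag{3}$$
then direct shipment is cheapest and the restriction on the firms has no effect.

The model of [20, Section 5.2] is the uncapped affine point-to-point game, with one difference. There the operator may charge less than cost, even a negative amount, on an unused route. We exclude this because charges $w_{ij}=p_j-p_i$ would turn the arbitrage inequalities back into equations, as in [17]. In the setting of [20], our equilibria satisfy the operator's conditions stated there. Our nonexistence and hardness results concern $w=e$.

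### 2.1 The follower's response

**Lemma 1** Under the demand assumption with finite caps, and also in the uncapped affine game, a response exists and $p(X)$ is unique. If $X'\ge X$, then $p(X')\le p(X)$. In the affine game, the prices $p=p(X)$ and $p'=p(X')$ for any $X,X'$ satisfy
$$(X'-X)^T(p-p')\ge\sum_j\beta_j(p_j-p'_j)^2. \tag{4}$$

*Proof.* System (2) is the KKT system for maximizing
$$\Phi_X(p)\equiv\sum_j\int_0^{p_j}D_j(t)\,dt-X^Tp$$
over $\{p\in\Pi(w):p\le q\}$. This function is strictly concave and has bounded upper level sets on that polyhedron, which gives existence and uniqueness.

Monotonicity follows by the lattice argument of Topkis [24]. If $X'\ge X$, then
$$\Phi_X(p\vee p')+\Phi_{X'}(p\wedge p')-\Phi_X(p)-\Phi_{X'}(p')=(X'-X)^T(p'-p)^+\ge0,$$
so uniqueness gives $p\vee p'=p$. Adding the variational inequalities that characterize $p$ and $p'$ gives (4). □

If $P\in\Pi(w)$ in the uncapped affine game, then $p(X)\le p(0)=P$ for all $X\ge0$. That game therefore has the same prices as the game with caps $q=P$, which satisfies the cap assumption.

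A plan in the affine game decomposes into cycles and *deliveries*, each along a path from a plant to a node of sale. The *margin* of a delivery is the price received less its unit cost of production and shipping.

**Lemma 2** Consider a best response in an affine game, point-to-point or not.

(a) No delivery has a negative margin.

(b) Suppose that (2) holds with $u=0$ for all nonnegative total sales near $X$. Then, for $m\ge0$, the deliveries with margin at most $m$ have total volume at most $Bm$.

*Proof.* Cancelling a delivery lowers no price, which proves (a).

For (b), let the deliveries in question have sales vector $\tilde x$ and volume $V$. Cancel a small fraction $t$ of each, and let $\Delta\ge0$ be the rise in prices. Summing the balance equations in (2) gives $\sum_j\beta_j\Delta_j=tV$. By (4) and the Cauchy–Schwarz inequality, $\tilde x^T\Delta\ge tV^2/B$. Profit therefore changes by at least $(1-t)tV^2/B-tmV$. This cannot be positive, and letting $t\downarrow0$ gives $V\le Bm$. □

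### 2.2 Nonconvexity of a firm's problem

**Proposition 3** Computing a firm's maximum profit against given rival sales is NP-hard, even for a single-plant firm in an affine game that satisfies all three assumptions.

*Proof.* Take a Subset Sum instance with positive integers $b_1,\dots,b_n$ and target $b$. Use nodes $h$ and $i_t,k_t,j_t$ for $t=1,\dots,n$, with free arcs $(h,k_t)$, $(i_t,k_t)$ and $(i_t,j_t)$. In terms of $\pi\equiv p-1$, let
$$D_h=72-\pi,\qquad D_{i_t}=D_{k_t}=\tfrac12b_t(72-\pi),\qquad D_{j_t}=8b_t(3-\pi).$$
The intercepts belong to $\Pi(w)$ and serve as caps, so we may take $u=0$. A rival sells $60b_t$ at $i_t$. The firm has a costless plant at $h$ with capacity $C=36+6\sum_tb_t+12b$. Its profit is $\pi^Tx+\sum_jx_j\le\pi^Tx+C$.

Arbitrage on $(h,k_t)$ occurs only at equal prices. We may count it as a sale at $k_t$ rather than at $h$ without changing either sum. Node $h$ then contributes $\pi_h(72-\pi_h)\le1296$ to $\pi^Tx$, with equality only for sales of 36.

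Node $k_t$ contributes a positive amount only if $\pi_{k_t}>0$. In that case $\pi_{i_t}>0$ and $\pi_{j_t}=\min(\pi_{i_t},3)$, so nodes $i_t$ and $j_t$ together consume less than $60b_t$. Arbitrage on $(i_t,k_t)$ is then positive, and the firm's sales at the common price $\pi$ are
$$b_t\,[\,12-\pi+8(3-\pi)^+\,].$$
The contribution is at most $36b_t$, with equality exactly for sales $6b_t$ or $18b_t$. Conversely, those sales, together with sales of 36 at $h$, produce the prices that attain the bounds. Hence the profit $1296+36\sum_tb_t+C$ is attainable if and only if some subset of the $b_t$ sums to $b$. □

## 3 A VI approach to exact L/F Nash equilibria

The numerical experiment in [20, Section 5.3] removes the arbitrager and imposes $p\in\Pi(w)$ as a shared constraint on the firms. The equilibrium that we construct has $a=0$, so it also solves this remedial game. However, the usual solution of the remedial game, in which all firms have the same multiplier, need not be an L/F Nash equilibrium.

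**Example 4** Take two nodes, a free arc $(1,2)$, demands $6-p_1$ and $11-p_2$, and the uniform cap 6. Firm I produces at node 1 at cost 0, and firm II produces at node 2 at cost 5. Both have ample capacity. The sales $x^{\rm I}=(2,6)$ and $x^{\rm II}=(0,1)$ give $p=(4,4)$. They solve the remedial game with the common multiplier 2 on the constraint $p_2\le p_1$. Yet firm II sells below cost, because the constraint forbids it to withdraw. In the true game it would withdraw. □

### 3.1 A certificate of global optimality

Write $\beta_j(p)\equiv-D_j'(p_j)$, and let $\circ$ denote the componentwise product. In the next lemma, $\lambda_j$ is the firm's marginal cost of supplying node $j$.

**Lemma 5** Let the cost and demand assumptions hold. Let plans be given, and let $(p,0,u)$ be a response to them with $p\ge0$. Suppose that for the plan $(g,s)$ of firm $f$, with sales $x$, there are nonnegative vectors $\lambda\in\Pi(w)$, $\mu$ and $\nu$ such that

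(C1) $g$ maximizes $\lambda^Tg-c_f(g)$ on $G_f$, and $s\perp w-A^T\lambda$;

(C2) $x=\beta(p)\circ(p-\lambda)^++\nu+A\mu$, with $\mu\perp w-A^Tp$ and $\nu\perp q-p$;

(C3) $x_j=0$ if $\lambda_j>p_j$, and $u_j=0$ if $\lambda_j<p_j$.

Then the plan is a global best response. In the uncapped affine game the same holds with $u=\nu=0$ and without the condition $p\ge0$.

*Proof.* Put $\hat\lambda\equiv\lambda\wedge p\in\Pi(w)$. Let $r$ be the rivals' total sales, and define
$$\varphi_j(t)\equiv(t-\hat\lambda_j)(D_j(t)-r_j).$$
Since $D(p)-r=x+u$, condition (C3) gives $(p-\hat\lambda)^Tx=\sum_j\varphi_j(p_j)$.

Consider any other plan, with sales $x'$ and response $(p',a',u')$. By (C1), the firm's cost changes by at least $\lambda^T(x'-x)$. This is at least $\hat\lambda^T(x'-x)$, by (C3) and $x'\ge0$. The gain in profit is therefore at most
$$(p'-\hat\lambda)^Tx'-\sum_j\varphi_j(p_j).$$
Now $x'=D(p')-r-Aa'-u'$, and
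$$(p'-\hat\lambda)^TAa'=(w-A^T\hat\lambda)^Ta'\ge0,\qquad (p'-\hat\lambda)^Tu'\ge0.$$
Hence $(p'-\hat\lambda)^Tx'\le\sum_j\varphi_j(p'_j)$. This bound no longer involves the arbitrage flows.

Let $p''\equiv p'\vee\hat\lambda$, so that $p''\in\Pi(w)$ and $p''\le q$. If $p_j'<\hat\lambda_j$, then $D_j(p'_j)-r_j\ge x_j+u_j\ge0$, and so $\varphi_j(p'_j)\le0=\varphi_j(p''_j)$. Thus the gain is at most $\sum_j[\varphi_j(p''_j)-\varphi_j(p_j)]$.

We claim that $\varphi_j$ is concave on $[\hat\lambda_j,q_j]$. This is clear for affine demand. In general, with $R_j(t)\equiv tD_j(t)$ and $t>0$,
$$\varphi_j'(t)+r_j=(1-\hat\lambda_j/t)\,R_j'(t)+(\hat\lambda_j/t)\,D_j(t).$$
The right side is a convex combination of the nonincreasing functions $R_j'\le D_j$, and the weight on the smaller one is nondecreasing in $t$. The claim follows.

By (C2), $\varphi_j'(p_j)=u_j+\nu_j+(A\mu)_j$. The gain is consequently at most
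$$(u+\nu)^T(p''-p)+\mu^T(A^Tp''-w)\le0.\qquad\square$$

### 3.2 Existence of an L/F Nash equilibrium

With a common multiplier $\mu$, the formula in (C2) can give a firm negative sales at the tail of a binding arc. We therefore reduce a firm's multipliers on the arcs leaving a node when its sales there reach zero. The cap assumption ensures that some other firm still sells at that node and can carry the multiplier. A similar rule shares the multiplier of the cap.

**Theorem 6** Under the cost, demand and cap assumptions, the network game has an L/F Nash equilibrium in pure strategies with $a=0$. At this equilibrium every firm satisfies (C1)–(C3).

*Proof.* Let $\Gamma$ bound the total production of each firm, let $\bar q\equiv\max_jq_j$, and choose
$$K>\frac{\Gamma\bar q}{\min_jq_j}+\sum_j\max_{0\le t\le q_j}t\,|D_j'(t)|.$$
Consider the variational inequality (VI) with the following blocks.

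| Variable | Domain | Map |
|---|---|---|
| $g^f$ | $G_f$ | $\nabla c_f(g^f)-\lambda^f$ |
| $s^f$ | $[0,K]^{\mathcal E}$ | $w-A^T\lambda^f$ |
| $\lambda^f$ | $[0,\bar q+1]^{\mathcal N}$ | $v^f\equiv g^f+As^f-x^f$ |
| $\sigma^f$ | $[0,K]^{\mathcal N}$ | $x^f$ |
| $\tau^f$ | $[0,K]^{\mathcal N}$ | $p-\lambda^f$ |
| $\mu$ | $[0,K]^{\mathcal E}$ | $w-A^Tp$ |
| $\xi$ | $\prod_j[0,q_j+K]$ | $-u$ |
| $w_\ell$, if $T_\ell<\infty$ | $[e_\ell,e_\ell+\bar q+2]$ | $T_\ell-\sum_fs^f_\ell$ |

Here $w_\ell\equiv e_\ell$ if $T_\ell=\infty$, and the remaining symbols abbreviate
$$p\equiv\xi\wedge q,\qquad \nu^f\equiv\big((\xi-q)^+-\tau^f\big)^+,\qquad \mu^f_\ell\equiv(\mu_\ell-\sigma_i^f)^+\quad\text{for }\ell=(i,j),$$
$$z^f\equiv\beta(p)\circ(p-\lambda^f)^+,\qquad x^f\equiv z^f+\nu^f+A\mu^f,\qquad u\equiv D(p)-\sum_fx^f.$$

The domain is compact and convex and the map is continuous, so a solution exists [7, Corollary 2.2.5]. Fix one. An interval variable is at its lower bound if its map is positive, and at its upper bound if its map is negative. In particular, for $\ell=(i,j)$,
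$$s_\ell^f>0\ \Rightarrow\ \theta_\ell\lambda_j^f\ge\lambda_i^f+w_\ell,\qquad\quad \mu_\ell^f>0\ \Rightarrow\ \theta_\ell p_j\ge p_i+w_\ell. \tag{5}$$
Thus $\lambda^f$ is nondecreasing along the flow $s^f$, and $p$ is nondecreasing along $\mu^f$.

*Step 1: $x^f\ge0$.* If $x_i^f<0$, then $\sigma_i^f=K$. So $\mu^f$ vanishes on the arcs leaving $i$, which gives $x_i^f\ge0$, a contradiction.

*Step 2: $\lambda^f\in\Pi(w)$.* If the constraint of $\ell=(i,j)$ is violated, then $s^f_\ell=K$. This arc leaves $J=\{k:\lambda_k^f\le\lambda_i^f\}$, and by (5) no flow of $s^f$ enters $J$. On $J$ the variable $\lambda^f$ is below its upper bound, so $v^f\ge0$ there. But (1) gives $\sum_Jv_k^f\le\Gamma-K<0$.

*Step 3: $x^f=0$ on $J=\{j:\lambda_j^f>p_j\}$.* If $\mu^f_\ell>0$ for $\ell=(i,j)$, then (5) and Step 2 give
$$p_i-\lambda_i^f\le\theta_\ell(p_j-\lambda_j^f).$$
Hence no flow of $\mu^f$ enters $J$. On $J$ we have $z^f=0$ and $\tau^f=K$, so also $\nu^f=0$. Inequality (1) and Step 1 give the claim.

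*Step 4: the operator's conditions hold.* If $\sum_fs^f_\ell>T_\ell$, then $w_\ell>\bar q+1$. By (5) every $s^f_\ell$ is then zero, a contradiction. If $\sum_fs^f_\ell<T_\ell$, then $w_\ell=e_\ell$.

*Step 5: $x^f$ is the sales vector of a plan satisfying (C1).* We drop the index $f$. The pair $(g,s)$ satisfies (C1) by the first two blocks and Step 2.

Negative entries of $v$ can occur only on $J=\{j:\lambda_j=\bar q+1\}$. There $v\le0$, and $x=0$ by Step 3. By (5), an arc with tail in $J$ and positive flow is lossless and has its head in $J$. Thus $\sum_Jv_j\ge0$, and $v=0$ on $J$. It follows that $v\ge0$ and $\lambda^Tv=0$.

To remove any surplus, minimize the sum of the coordinates of $(g',s')$ subject to
$$0\le g'\le g,\quad 0\le s'\le s,\quad \lambda^Tg'=\lambda^Tg,\quad w^Ts'=w^Ts,\quad v'\equiv g'+As'-x\ge0. \tag{6}$$
Every feasible point has $\lambda^Tv'=\lambda^Tv=0$. Suppose that $v'_j>0$ at the minimizer. Then $\lambda_j=0$, and either $g_j'>0$ or some arc into $j$ carries flow. By (5), such an arc has zero charge. In either case that coordinate can be lowered within (6), a contradiction. So $v'=0$.

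The new plan satisfies (C1), because $c_f$ is nondecreasing. Flows were lowered only on arcs with $w_\ell=e_\ell=0$, so Step 4 remains valid.

In particular $\sum_jx_j^f\le\Gamma$. By (5) we have $p^TA\mu^f\ge0$, so $q^T\nu^f=p^T\nu^f\le p^Tx^f\le\bar q\Gamma$. The choice of $K$ now gives
$$\sum_j(z_j^f+\nu_j^f)<K. \tag{7}$$

*Step 6: $0\le u\perp q-p$, and (C3) holds.* No flow of $\mu^f$ enters $J=\{j:p_j=0\}$, and $z^f=\nu^f=0$ on $J$. Thus $x^f=0$ on $J$ for all $f$. A node $j\in J$ would then have $u_j=D_j(0)>0$, which forces $\xi_j=q_j+K$. Hence $J$ is empty, so $\xi>0$ and $u\ge0$.

If $u_j>0$, then $\xi_j=q_j+K$ and $p_j=q_j$. By (7), $\nu_j^f<K$, so $\tau_j^f>0$ and therefore $p_j\le\lambda_j^f$ for every $f$. Together with Step 3, this is (C3).

*Step 7: $p\in\Pi(w)$.* Suppose that the constraint of $\ell=(i,j)$ is violated. Then $\mu_\ell=K$, and the cap assumption gives
$$p_i<\theta_\ell p_j-w_\ell\le\theta_\ell q_j-e_\ell\le q_i.$$
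Consequently $u_i=0$ and $\sum_fx_i^f=D_i(p_i)>0$. A firm with $x_i^f>0$ has $\sigma_i^f=0$, and hence $\mu_\ell^f=K$. The arc $\ell$ leaves $J=\{k:p_k\le p_i\}$, and no flow of $\mu^f$ enters $J$. By (1) and (7), $\sum_Jx_k^f<0$. This contradicts Step 1.

Thus $(p,0,u)$ is a response to the plans. Condition (C2) follows from the definitions, (5) and Step 7. By Lemma 5, every plan is a global best response. □

The nodes may also stand for locations at different dates, with lossy arcs representing storage. Theorem 6 then covers firms that anticipate competitive storage and can rent storage on the same terms.

### 3.3 Specialization to the uncapped affine game

Define the *pooled market* as the single market with demand $\sum_jD_j(t)$, the same plants and free transport. Let $p^\circ$ be its Cournot price, and let $\bar w\equiv\max_{i,j}w_{ij}$.

**Corollary 7** The uncapped affine point-to-point game has an L/F Nash equilibrium if (3) holds and either

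(a) $P_j-P_i\le w_{ij}$ for all $i,j$, or

(b) $\min_jP_j>p^\circ+2\bar w$.

*Proof.* For (a), apply Theorem 6 with $q=P$.

For (b), apply it with the uniform cap $\min_jP_j$, and put $\bar p\equiv\sum_j\beta_jp_j/B$. Let $Q_f$ and $Q_f^\circ$ be the outputs of firm $f$ at this equilibrium and in the pooled market. Suppose that $\bar p>p^\circ+\bar w$. Then
$$\sum_fQ_f\le\sum_jD_j(\bar p)<\sum_fQ_f^\circ.$$
So some firm has $Q_f<Q_f^\circ$, and one of its plants, at a node $h$, produces less than in the pooled market. By (C1) and the first-order condition in the pooled market, the unit cost of this plant satisfies
$$\lambda_h^f\le c_h^f\le p^\circ-Q_f^\circ/B.$$
Summing (C2) over the nodes and using $\lambda_j^f\le\lambda_h^f+\bar w$ gives $Q_f\ge B(\bar p-\bar w-c_h^f)>Q_f^\circ$, a contradiction.

Hence $p_j\le\bar p+\bar w\le p^\circ+2\bar w$ for all $j$. No cap binds, so $u=\nu^f=0$ and Lemma 5 applies to the uncapped game. □

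For the data in [20, Table 1], with unit charges between distinct nodes, $p^\circ\approx28.12$ and $\min_jP_j=32$. Condition (b) holds.

## 4 Necessity of the triangle inequality

A convex kink in demand can destroy Cournot equilibrium; see Novshek [19]. We use the following instance.

**Lemma 8** Two firms with unit costs 0 and 3 face the demand $12-\pi+5(3-\pi)^+$ for $0\le\pi\le12$. At every pair of sales with price in this range, one firm has a profitable deviation that keeps the price in the range.

*Proof.* Suppose that no such deviation exists. If $\pi\le3$, the second firm sells nothing. The first then earns $\pi(27-6\pi)<31$, whereas selling 6 earns 36. If $\pi>3$, the first-order conditions give sales $(5,2)$ and $\pi=5$. The first firm earns 25, whereas selling 13 gives $\pi=2$ and earns 26. □

**Theorem 9** Fix charges with $w_{ii}=0$ and $w_{ij}>0$ for $i\ne j$. The following statements about the point-to-point game are equivalent.

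(a) The triangle inequality (3) holds.

(b) An L/F Nash equilibrium exists for all data satisfying the cost, demand and cap assumptions.

(c) An L/F Nash equilibrium exists for every affine duopoly with $q=P\in\Pi(w)$.

*Proof.* Theorem 6 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails, and let $d$ denote shortest-path distance.

*The market.* Choose $h$ such that $w_{hj}>d(h,j)$ for some $j$, and take such a $j$ with $d(h,j)$ least. Put
$$r_{kl}\equiv d(h,k)+w_{kl}-d(h,l)\ge0,$$
and call an arc *short* if $r_{kl}=0$. The distance from $h$ increases strictly along short arcs.

Let $U$ be the set of nodes other than $j$ from which short arcs lead to $j$. It contains $h$. Choose $i\in U$ farthest from $h$. Then $(i,j)$ is short, and no short arc goes from $i$ into $U$. Also $r_{hi}=0<r_{hj}$. Let $O$ be the complement of $U\cup\{j\}$. No short arc leaves $O$.

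Let $n=|\mathcal N|$, $B=n+4$ and $L=24B+13$. After changing the monetary unit, we may assume that every positive $r_{kl}$ exceeds $L$. In the net prices $\pi_l\equiv p_l-d(h,l)$, the arbitrage constraints read $\pi_l-\pi_k\le r_{kl}$. Define
$$D_l=L-\pi_l\ \ (l\in U\setminus\{i\}),\qquad D_i=12-\pi_i,\qquad D_j=5(3-\pi_j),\qquad D_l=-\pi_l\ \ (l\in O).$$
The net intercepts lie in $[0,L]$ and do not increase along short arcs. Hence $P\in\Pi(w)$, and we may take $u=0$. All $P_l$ are positive, because $h\notin O$. Both firms produce at $h$, with costs $c_f=0$ and $3$ and capacity $2nL$. A delivery to $l$ has margin $\pi_l-r_{hl}-c_f$.

*Nonexistence.* Suppose that an equilibrium exists. Arbitrage never moves goods to a lower net price. The set $\{l:\pi_l<0\}$ thus receives no arbitrage from outside, and by Lemma 2(a) it receives no deliveries. Demand is positive on this set, so it is empty. All net prices therefore lie in $[0,L]$, and arbitrage occurs only on short arcs between equal net prices. Total output is at most $nL$.

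Next consider $Z=\{l:\pi_l\le12\}$. It receives no arbitrage from outside, and by Lemma 2(b) it receives deliveries of at most $24B<L-12$. All demands are nonnegative, so $\pi_l>12$ on $U\setminus\{i\}$.

On $O$, net prices and demands are zero. Nothing flows out of $O$, so nothing flows into it. Neither firm sells at $j$, because $r_{hj}>L$. The pair $\{i,j\}$ is thus supplied only by the sales at $i$, and
$$\pi_j=\min(\pi_i,3),\qquad X_i=12-\pi_i+5(3-\pi_i)^+.$$
If a firm changes its sales at $i$ so that these formulas give $\pi_i\in[0,12]$, they still define a response, with all other prices unchanged. The capacities allow every such change. This contradicts Lemma 8, so (c) fails. □

The cap assumption cannot be dropped either, even for a symmetric tariff that satisfies (3).

**Example 10** Take the uncapped affine game on the path $1$–$2$–$3$, with charge 7 in each direction on each edge and
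$$D_1=\tfrac12(114-p_1),\qquad D_2=\tfrac12(3-p_2),\qquad D_3=5(53-p_3).$$
Two firms with ample capacity produce at node 1 at costs 50 and 53. If they sell $12-\pi+5(3-\pi)^+$ in total at node 1, where $0\le\pi\le12$, the response is
$$p=(50+\pi,\ 43+\pi,\ 50+\min(\pi,3)),\qquad a_{23}=5(3-\pi)^+,\qquad a_{21}=20+\tfrac12\pi-a_{23}.$$
In particular $p(0)=(62,55,53)$. By Lemmas 1 and 2(a), an equilibrium has no sales at nodes 2 and 3, and it has $p_1\ge50$. Lemma 8 then shows that no equilibrium exists. Here consumption at node 2 is negative, so the arbitrager moves goods that no firm supplied. □

## 5 Computing an equilibrium

This section concerns affine games with rational data.

### 5.1 Case I: Firms with one plant

Consider the uncapped game on a strongly connected network. Let firm $f$ have one plant, at $h_f$, with unit cost $c_f$ and capacity $\mathrm{CAP}_f$. If the firms take arbitrage as given, the equilibrium conditions are the KKT conditions of the concave quadratic program
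$$\begin{aligned}\text{maximize}\quad&\sum_j\Big(P_jS_j-\frac{S_j^2}{2\beta_j}\Big)-\sum_{f,j}\Big(\frac{(z_j^f)^2}{2\beta_j}+\big(c_f+d(h_f,j)\big)z_j^f\Big)-w^Ta\\ \text{subject to}\quad&S=\sum_fz^f+Aa,\qquad a\ge0,\qquad z^f\ge0,\qquad \sum_jz_j^f\le\mathrm{CAP}_f.\end{aligned} \tag{8}$$

**Theorem 11** In this setting, suppose that the optimal consumption $S$ in (8) is nonnegative. Then there is an L/F Nash equilibrium with the same prices and the same output for each firm. It can be computed in polynomial time.

*Proof.* Program (8) is solvable in polynomial time [14]. Let $\gamma_f\ge0$ be the capacity multipliers, and put
$$p_j\equiv P_j-S_j/\beta_j,\qquad \lambda_j^f\equiv c_f+\gamma_f+d(h_f,j).$$
Then $p,\lambda^f\in\Pi(w)$, $a\perp w-A^Tp$, and $z^f=\beta\circ(p-\lambda^f)^+$.

Discard the cycles of $a$, and decompose the rest into paths from net exporting nodes to net importing nodes. Since $S\ge0$, the paths starting at $i$ carry at most $\sum_fz_i^f$. Divide them among the firms so that firm $f$ receives at most $z_i^f$, and call its resulting flow $\mu^f$. Then $x^f\equiv z^f+A\mu^f$ is nonnegative and has the same total as $z^f$. Moreover, $\sum_fx^f=S$.

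The markup $p-\lambda^f$ is positive at the start of each path given to $f$, and it does not decrease along the path. Hence $x^f_j=0$ wherever $\lambda_j^f>p_j$. Shipping $x^f$ from $h_f$ along shortest paths gives a plan that satisfies (C1)–(C3), and Lemma 5 applies. □

### 5.2 Case II: A firm with several plants

When a firm with several plants takes over an arbitrage flow, it may shift production from one plant to another. This is enough to make the problem hard. We use two published results.

Etessami and Yannakakis [6] showed that the following problem is in PPAD: find an exact rational fixed point of a self-map of a rational box, given by a circuit of additions, maxima, rational constants and multiplications by constants.

Papadimitriou and Peng [21, Theorem 4.7] showed that the following *threshold game* problem is PPAD-hard for some constant $\varepsilon>0$, which we take to be rational. Given a directed graph $(V,E)$ and a rational threshold $t\in(\varepsilon,1-\varepsilon)$, find $\zeta\in[0,1]^V$ such that for all $v'\in V$,
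$$\sum_{(v,v')\in E}\zeta_v>t+\varepsilon\ \Rightarrow\ \zeta_{v'}\le\varepsilon,\qquad\sum_{(v,v')\in E}\zeta_v<t-\varepsilon\ \Rightarrow\ \zeta_{v'}\ge1-\varepsilon. \tag{9}$$

**Theorem 12** Every rational affine network game satisfying the cap assumption has a rational L/F Nash equilibrium, and finding one is PPAD-complete. Hardness holds with symmetric charges, a uniform cap, and only one firm that owns more than one plant. It also holds for a family of uncapped games, each of which has an equilibrium.

Taking shortest-path distances as charges, the same statements hold for point-to-point games satisfying (3).

*Proof.* In the affine game, the VI of Theorem 6 is posed on a box. Its map $F$ and the projection onto the box are circuits of the kind just described. Its solutions are the fixed points of $\omega\mapsto\operatorname{proj}(\omega-F(\omega))$, and the linear programs (6) turn a solution into an equilibrium. This proves rationality and membership in PPAD.

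*The construction.* Take a threshold game. Isolated vertices can be given the value 1 and deleted. The network has a node $o$, the nodes of $V$, and two nodes $i_\alpha,k_\alpha$ for every $\alpha\in E$. Join $o$ to each $v\in V$ by an edge with charge 10. For $\alpha=(v,v')$, add the path
$$v\ \overset{20}{\longleftrightarrow}\ i_\alpha\ \overset{10}{\longleftrightarrow}\ k_\alpha\ \overset{20}{\longleftrightarrow}\ v'.$$
Every edge can be used in both directions. Let $n$ be the number of nodes and $\delta\equiv\varepsilon/(100n)$.

The *large firm* has a plant at $o$ with cost 1 and capacity $116n$. At each $v\in V$ it has a plant with cost 10 and capacity
$$\mathrm{CAP}_v\equiv15\,\mathrm{outdeg}(v)+55\,\mathrm{indeg}(v)-t.$$
Let $H$ be one more than its total capacity.

Demand at $i_\alpha$ is $115-p$. Call all other nodes *anchors*. Put $\rho_l=110$ at the nodes $k_\alpha$ and $\rho_l=105$ at the other anchors. Anchor $l$ has demand $H+\delta(\rho_l-p)$. It also hosts $R$ *small firms*, each with cost $\rho_l$ and capacity 1, where $R$ is the least integer above $n(H+115)/\delta^2$. The instance has polynomial size.

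We treat the uniform cap 115 and the uncapped game together. Fix any equilibrium.

*Step 1: $\rho_l\le p_l\le\rho_l+\delta$ at every anchor.* By (4), an extra sale of $\eta$ at one node lowers no price by more than $\eta/\delta$. A small firm at $l$ with output $Q<1$ would gain at least
$$\eta\,\big(p_l-\rho_l-(Q+\eta)/\delta\big)$$
from a small extra local sale. So if $p_l>\rho_l+\delta$, every small firm at $l$ produces at least $\delta^2$, and total output exceeds $n(H+115)$. But any two nodes are within distance 60, so all prices are then positive and total demand is at most $n(H+115)$. This proves the upper bound.

For the lower bound, let $J$ consist of the anchors with $p_l<\rho_l$ and of all nodes with price below 100. All prices in $J$ are below 110 and all charges are at least 10, so no arbitrage enters $J$ from outside. By Lemma 2(a), no small firm sells in $J$. Demand in $J$ is positive and fully met. If $J$ contained an anchor, this demand would exceed $H$, which is more than the large firm can supply.

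*Step 2: there is no arbitrage.* Write $i=i_\alpha$ and $k=k_\alpha$. We have $p_i\ge p_k-10\ge100$. Also $p_i\le115$ in the uncapped game, since negative demand at $i$ would require arbitrage toward a neighbor with a higher price. Hence only the constraints of the arcs $(i_\alpha,k_\alpha)$ can bind.

If $p_i=115$, no constraint at $i$ binds and (2) gives $X_i=u_i=0$. Thus $u=0$. Prices are continuous by (4), so the same argument applies to all nearby nonnegative sales. Lemma 2(b) bounds the large firm's output by $115B\le115n$, so its plant at $o$ has spare capacity.

Let $x$ be the large firm's sales. No small firm sells at $i$, where its delivered cost is at least 120. Hence $x_i=115-p_i+a_{ik}$. If $x_i=0$, then $p_i=115$, and a small delivery from $o$ at cost 31 would be profitable and would change no other price. So $x_i>0$ and $p_i<115$.

Suppose that $a_{ik}>0$. The large firm can cancel a small volume $\eta$ of its deliveries to $i$, which cost at least 30 per unit, and deliver $\eta$ from $o$ to $k$ at 31 per unit. Arbitrage falls by $\eta$ and prices do not change. Since $p_k=p_i+10$, the firm gains at least $9\eta$. Therefore $a=0$.

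*Step 3: the large firm's multipliers.* Consider the nearby plans of the large firm whose prices without arbitrage satisfy $p_{k_\alpha}-p_{i_\alpha}\le10$ for all $\alpha$. For these plans, those are the true prices. The firm's plan is thus a local solution of a linearly constrained quadratic program.

Its KKT conditions give $\lambda\in\Pi(w)$ satisfying (C1), and complementary multipliers $\mu_\alpha\ge0$ on the arcs $(i_\alpha,k_\alpha)$, such that
$$x_j\ge\beta_j(p_j-\lambda_j)+(A\mu)_j,\qquad\text{with equality if }x_j>0. \tag{10}$$
Spare capacity gives $\lambda_o\le1$. Hence $\lambda_v\le11$ on $V$, and $\lambda\le31$ at the remaining nodes. The right side of (10) is then positive at every anchor. So the firm sells at every node, and (10) holds with equality throughout.

By (C1), $\lambda_j$ is at least the unit cost of any delivery made to $j$. It follows that
$$\lambda_o=1,\qquad \zeta_v\equiv\lambda_v-10\in[0,1],\qquad \lambda_{i_\alpha},\lambda_{k_\alpha}\in[30,31].$$
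By (C1) again, the firm ships only on the arcs $(o,v)$, $(v,i_\alpha)$ and $(v',k_\alpha)$, where $\alpha=(v,v')$. In particular $\lambda_{i_\alpha}=30+\zeta_v$. The vector $\zeta$ can be read off the equilibrium, because $x_v=\delta(p_v-\lambda_v)$.

*Step 4: $\zeta$ solves the threshold game.* For $\alpha=(v,v')$, equality in (10) at $i_\alpha$ gives
$$\mu_\alpha=2p_{i_\alpha}-145-\zeta_v>0.$$
The constraint therefore binds, and $p_{i_\alpha}\in[100,100+\delta]$. Using (10) at $k_\alpha$ and at $v$, we obtain
$$|x_{i_\alpha}-15|\le\delta,\qquad|x_{k_\alpha}-(55-\zeta_v)|\le100\delta,\qquad0\le x_v\le100\delta.$$
The supply $g_{v'}+s_{ov'}$ at $v'$ equals the sum of the firm's sales at $v'$ and at the adjacent nodes $i_\alpha$ and $k_\alpha$. Hence
$$\Big|\,g_{v'}+s_{ov'}-\mathrm{CAP}_{v'}-t+\sum_{(v,v')\in E}\zeta_v\Big|\le100\delta n=\varepsilon.$$
If the sum of the $\zeta_v$ exceeds $t+\varepsilon$, the plant at $v'$ has spare capacity, so $\lambda_{v'}\le10$ and $\zeta_{v'}=0$. If the sum is below $t-\varepsilon$, then $s_{ov'}>0$, so $\lambda_{v'}=11$ and $\zeta_{v'}=1$. This proves (9).

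Finally, Steps 1 and 2 show that no cap binds at the equilibrium given by Theorem 6. By Lemma 5, it is also an equilibrium of the uncapped game. □
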